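# The Exact Order of the Spike Expansions for General Mean-Field Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far the estimates behind the stochastic maximum principle of Buckdahn, Li and Ma (Appl Math Optim 74:507–534, 2016) can be improved. For bounded coefficients with bounded Lipschitz derivatives up to order two, the relative error of a spike variation on a set $E$ is at most $C|E|^{-1/2}\int_E G$, for a single $G\in L^2$. Conversely, every nonnegative $g\in L^2$ gives a lower bound of this kind for some smooth problem with scalar state and a unique optimal control. Thus, if $\rho(\varepsilon)/\sqrt\varepsilon$ is nonincreasing, a relative error of at least $\rho(\varepsilon)$ for all small $\varepsilon$ can occur if and only if $\int_0\rho(\varepsilon)^2\,d\varepsilon/\varepsilon<\infty$. We also find the exact Hausdorff size of the sets of exceptional times. For uniformly elliptic systems under a well-posed feedback, the state expansion regains its classical order in dimension one. In higher dimensions it has a power rate on intervals, but no universal exponent exists even in dimension two.

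**Keywords** Stochastic maximum principle · McKean–Vlasov equation · Spike variation · Integral test

**Mathematics Subject Classification** 93E20 · 60H10 · 49K45

## 1 Introduction

This paper concerns the accuracy of spike variations for the controlled McKean–Vlasov equation
$$dX^u_t=b(t,X^u_t,\mathbb P_{X^u_t},u_t)\,dt+\sigma(t,X^u_t,\mathbb P_{X^u_t},u_t)\,dW_t,\qquad X^u_0=x_0. \tag{1.1}$$
In Peng's method [11], an optimal control $u^*$ is replaced by another control on a set $E\subset[0,T]$ of measure $\varepsilon$. The perturbed state is expanded as
$$X^E=X^*+Y+Z+o(\varepsilon), \tag{1.2}$$
where $Y$ has size $\sqrt\varepsilon$ and $Z$ has size $\varepsilon$. The cost is then expanded with an error $o(\varepsilon)$.

Buckdahn, Djehiche and Li [1] carried this out for coefficients depending on $\mathbb E X_t$, and Buckdahn, Li and Ma [2] for general dependence on the law. The central step is [2, Proposition 4.3]: although $Y$ has size $\sqrt\varepsilon$, its averages against the measure derivatives of the coefficients are $o(\sqrt\varepsilon)$. This is why $\partial_\mu^2$ and $\partial_x\partial_\mu$ are absent from $Z$ and from the maximum principle. The gain comes from dominated convergence, so no rate is obtained. Without dependence on the law, the same smoothness gives an error $O(\varepsilon^{3/2})$ in (1.2).

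Two recent works return to this step. Guatteri, Masiero and Wessels [6] treat delay equations depending on expectations. They sharpen the estimate of $\mathbb EY$ by duality and expand the cost for interval spikes starting at almost every time. Spille and Stannat [14] keep the omitted terms in $Z$, obtain an $o(\varepsilon)$ remainder in all moments, and introduce a third adjoint process. We know of no lower bound for these estimates.

We consider three relative errors: that of [2, Proposition 4.3], measured in $L^2$ in time, that of (1.2), and that of the cost expansion. Under Assumption 3.1 below, all three obey the same test. If $\rho(\varepsilon)/\sqrt\varepsilon$ is nonincreasing, the worst error over spikes of measure $\varepsilon$ can stay above $\rho(\varepsilon)$ exactly when
$$\int_0\rho(\varepsilon)^2\,\frac{d\varepsilon}{\varepsilon}<\infty. \tag{1.3}$$
For instance, the remainder in (1.2) can exceed $\varepsilon|\log\varepsilon|^{-a}$ for all small $\varepsilon$ if $a>1/2$, but not if $a=1/2$. Along sequences, the relative error can decay arbitrarily slowly. Our examples have scalar state and noise, a two-dimensional control, coefficients smooth in all variables including time, and a unique optimal control.

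We then ask whether nondegenerate noise helps. For well-posed feedback controls, it restores the order $\varepsilon^{3/2}$ in (1.2) in dimension one. In every dimension it gives $\varepsilon^{1+\kappa}$ on intervals, for some $\kappa>0$. Already in dimension two, the best $\kappa$ can be arbitrarily small.

Our general upper bound combines duality, as in [6], with chaining in the sense of Dudley [4]. The planar example uses a nondivergence parabolic equation with a solution of low Hölder regularity. Silvestre [13] constructed such solutions with an isolated singularity. Ours is periodic in space and comes with a strongly solvable diffusion. Passing from one Fourier mode to a finer one is an idea from the counterexamples of Pliš [12] and Miller [10]. We implement it with Tychonoff's series, as used for null controllability in [9].

Sections 2 and 3 contain the tools and the statements. Section 4 reduces the errors to one deterministic function, which is estimated in Sect. 5. The examples are constructed in Sects. 6 and 7.

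## 2 Preliminaries

Let $W$ be an $m$-dimensional Brownian motion. Let $\mathbb F$ be the augmented filtration generated by $W$ and an independent, countably generated $\sigma$-field $\mathcal F_0$. We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$ and put $\|V\|_{\mathcal S^r}=\|\sup_t|V_t|\|_r$. Tildes and hats mark independent copies, and $\partial_\mu\phi(\mu;y)$ is the Lions derivative, as in [2, Sect. 2]. The state lies in $\mathbb R^d$, but we use scalar notation for tensor contractions. We set $\operatorname{sgn}0=1$ and
$$[g]_E:=|E|^{-1/2}\int_Eg(s)\,ds .$$

We use three standard facts.

- **(F1)** If $0\le G\in L^2(0,T)$, then $\int_0^T\sup_{|E|=\varepsilon}[G]_E^2\,d\varepsilon/\varepsilon\le4\|G\|^2_{L^2}$. This is Hardy's inequality for the decreasing rearrangement of $G$.
- **(F2)** If $F\in L^1(\mathbb R)$ and $0<s<1$, the set of $t$ with $\limsup_{\varepsilon\downarrow0}\varepsilon^{-s}\int_{t-\varepsilon}^{t+\varepsilon}|F|>0$ is null for the Hausdorff measure $\mathcal H^s$ [5, Sect. 2.4.3].
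- **(F3)** Every closed $\Gamma\subset\mathbb R^n$ is the zero set of a nonnegative $f\in C_b^\infty$ whose derivatives all vanish on $\Gamma$ (Whitney). One sums sufficiently small bump functions over balls covering $\Gamma^c$.

**Lemma 2.1** *Consider an SDE on $[0,T]\times\mathbb R^d$ with bounded Borel coefficients and diffusion matrix at least $\lambda I$, $\lambda>0$. Suppose it is weakly well posed from every $(s,x)$, with transition operators $\mathsf T_{s,t}$. There is $\beta\in(0,1]$ such that, for bounded Borel $\psi$,*
$$|\mathsf T_{s,t}\psi(x)-\mathsf T_{s,t}\psi(x')|\le C\|\psi\|_\infty\big(|x-x'|/\sqrt{t-s}\big)^\beta. \tag{2.1}$$
*If $d=1$, one can take $\beta=1$, and $\operatorname{Lip}(\mathsf T_{s,t}\psi)\le C\operatorname{Lip}(\psi)$. The constants depend only on $d,\lambda,T$ and the bounds of the coefficients.*

*Proof* For smooth coefficients, (2.1) is the Krylov–Safonov estimate [8]. When the coefficients are mollified, the laws converge, by Krylov's estimate [7, Chap. 2] and weak uniqueness. This gives (2.1) for continuous $\psi$. It is then a total variation bound, so it holds for Borel $\psi$.

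Let $d=1$. Run independent copies from $x>x'$ until they meet at time $\tau$, and let them move together afterwards. Their difference $D$ has bounded drift, and its quadratic variation has rate at least $2\lambda$ before $\tau$. By a time change, there is a Brownian motion $B$ such that $\tau>t$ implies $x-x'+B_v+Cv>0$ for all $v\le2\lambda(t-s)$. Hence $\mathbb P(\tau>t)\le C(x-x')/\sqrt{t-s}$, which is (2.1) with $\beta=1$. Moreover,
$$\mathbb ED_t\le x-x'+C\int_s^t\mathbb P(\tau>v)\,dv\le C(x-x'),$$
which gives the Lipschitz bound. □

## 3 Problem Formulation

Admissible controls are square integrable, progressively measurable processes with values in a set $U\subset\mathbb R^k$. Subject to (1.1), we minimize
$$J(u)=\mathbb E\Big[\int_0^Tf(t,X_t^u,\mathbb P_{X^u_t},u_t)\,dt+h(X_T^u,\mathbb P_{X^u_T})\Big].$$

**Assumption 3.1** The functions $\phi=b,\sigma,f,h$ are Borel and bounded. The derivatives $\partial_x\phi$, $\partial_\mu\phi$, $\partial_x^2\phi$, $\partial_x\partial_\mu\phi=\partial_\mu\partial_x\phi$, $\partial_y\partial_\mu\phi$ and $\partial_\mu^2\phi$ exist. They are bounded and Lipschitz in the space and measure variables, uniformly in $(t,u)$.

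This is the regularity of [2], with the uniform bounds used in [14].

Fix an optimal pair $(u^*,X^*)$. For an admissible $u$ and a Borel set $E$ with $|E|=\varepsilon>0$, put $u^E=u\mathbf 1_E+u^*\mathbf 1_{E^c}$ and $X^E=X^{u^E}$. Coefficients without arguments are evaluated along $(t,X^*_t,\mathbb P_{X_t^*},u^*_t)$, and $\delta$ denotes the increment obtained on replacing $u_t^*$ by $u_t$. In $\tilde\phi_\mu$ the extra variable $y$ is set equal to $\tilde X_t^*$. In $\tilde\phi^*_\mu$ the roles of the two copies are exchanged. Second derivatives are treated likewise. Define
$$L\phi[V]=\phi_xV+\tilde{\mathbb E}[\tilde\phi_\mu\tilde V],\qquad S\phi=\tfrac12\phi_{xx}Y^2+\tfrac12\tilde{\mathbb E}[\tilde\phi_{y\mu}\tilde Y^2].$$

**Variational processes** As in [2, (4.3), (4.4)], let $Y_0=Z_0=0$ and
$$\begin{aligned}dY&=(Lb[Y]+\mathbf 1_E\delta b)\,dt+(L\sigma[Y]+\mathbf 1_E\delta\sigma)\,dW,\\ dZ&=(Lb[Z]+Sb+\mathbf 1_E\,\delta Lb[Y])\,dt+(L\sigma[Z]+S\sigma+\mathbf 1_E\,\delta L\sigma[Y])\,dW.\end{aligned}\tag{3.1}$$

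**Adjoint equations** With $H=bp+\sigma q-f$, let $(p,q)$ and $(P,Q)$ be the square integrable solutions (see [2, 3]) of
$$\begin{aligned}dp&=-(H_x+\tilde{\mathbb E}\tilde H^*_\mu)\,dt+q\,dW,&p_T&=-h_x-\tilde{\mathbb E}\tilde h_\mu^*,\\ dP&=-\big((2b_x+\sigma_x^2)P+2\sigma_xQ+H_{xx}+\tilde{\mathbb E}\tilde H^*_{y\mu}\big)dt+Q\,dW,&P_T&=-h_{xx}-\tilde{\mathbb E}\tilde h^*_{y\mu}.\end{aligned}\tag{3.2}$$
The maximum principle states that $\delta H+\frac12P(\delta\sigma)^2\le0$.

**Remark 3.2** Equation (3.13) of [2] has $b_x+\tilde{\mathbb E}\tilde b^*_\mu$ and $\sigma_x+\tilde{\mathbb E}\tilde\sigma^*_\mu$ where the equation for $P$ above has $b_x$ and $\sigma_x$. The difference is noted in [14, Remark 4.1]. The extra terms must be removed, because with them [2, Theorem 3.5] is false.

To see this, take $T=1$, $x_0=0$, $U=\{0,1\}$ and
$$b=-\sin\Big(\int y\,\mu(dy)\Big),\qquad\sigma=u,\qquad f=-u^2/8,\qquad h=1-\cos x .$$
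Every control gives $\mathbb EX_t=0$, so $X=\int u\,dW$ and $\mathbb EX_1^4=6\mathbb E\int_0^1X_t^2u_t^2dt\le6\mathbb EX_1^2$. Since $h\ge x^2/2-x^4/24$, we get $J(u)\ge\frac18\mathbb E\int_0^1u_t^2dt$. Thus $u^*=0$ is the unique optimal control, and $p=q=0$. The printed equation gives $P_t=-e^{2(t-1)}$. At $u=1$ the asserted inequality reads $\frac18-\frac12e^{2(t-1)}\le0$, which fails for $t<1-\log2$. Equation (3.2) gives $P=-1$.

**The three errors** For $2\le r<\infty$, set
$$\begin{aligned}\mathcal A_r(u,E)&=\varepsilon^{-1/2}\Big(\int_0^T\big(\|\tilde{\mathbb E}[\tilde b_\mu\tilde Y_t]\|_r^2+\|\tilde{\mathbb E}[\tilde\sigma_\mu\tilde Y_t]\|_r^2\big)dt\Big)^{1/2},\\ \mathcal B_r(u,E)&=\varepsilon^{-1}\|X^E-X^*-Y-Z\|_{\mathcal S^r},\\ \mathcal C(u,E)&=\varepsilon^{-1}\Big|J(u^E)-J(u^*)+\mathbb E\int_E\big(\delta H+\tfrac12P(\delta\sigma)^2\big)dt\Big|.\end{aligned}$$
They correspond to (4.14), (5.2) and (6.5) of [2]. The first of these uses $L^4$ in time, and our lower bounds apply to it by Hölder's inequality.

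Below, $\mathcal R$ stands for any of the three errors, and
$$\mathcal R(E)=\sup_u\mathcal R(u,E),\qquad \mathcal R^*(\varepsilon)=\sup_{|E|=\varepsilon}\mathcal R(E).$$

**Theorem 3.3** (Upper bound) *Under Assumption 3.1 there is a nonnegative $G\in L^2(0,T)$, depending on $u^*$, such that $\mathcal R(E)\le C_r[G]_E$ for all $E$ and $r$.*

In particular, all three errors tend to zero uniformly in $u$ and $E$, since $[G]_E^2\le\int_EG^2$.

For the converse, fix a smooth $\chi\ge0$ with compact support in $(4,5)$ and integral one. Take $T=5$, $d=m=1$, $x_0=0$, $U=[-4,4]^2$ and
$$dX_t=\big(u^1_t-\chi(t)(1+\cos X_t)\,\mathbb E\cos X_t\big)dt+u_t^2\,dW_t,\qquad h(x)=(2+\sin x)\cos^2x. \tag{3.3}$$
Here $u^1,u^2$ are the components of $u$. Only the running cost will vary. Let $E^+$ denote the later half of $E$, that is, a set $E\cap[s,T]$ of measure $|E|/2$.

**Theorem 3.4** (Lower bound) *For every nonnegative $g\in L^2(2,3)$ there is $f=f(t,x,u)\in C_b^\infty(\mathbb R^4)$ with the following properties. Problem (3.3) has a unique optimal control, and there are $c,C>0$ such that*
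$$\mathcal R(E)\ge c[g]_{E^+}-C|E|^{1/2}\qquad\text{for all }E\subset[2,3]\text{ of positive measure}.$$
*For $\mathcal A_r$ and $\mathcal B_r$ one may replace $E^+$ by $E$, and the single perturbation $u=u^*+(0,\mathbf 1_{[2,3]})$ gives the bound.*

**Corollary 3.5** (Integral test) *Let $\rho:(0,\varepsilon_0]\to(0,\infty)$.*

(i) *Suppose $\rho(\varepsilon)/\sqrt\varepsilon$ is nonincreasing. If a problem satisfying Assumption 3.1 has $\mathcal R^*(\varepsilon)\ge\rho(\varepsilon)$ for all small $\varepsilon$, then (1.3) holds. Conversely, if (1.3) holds, one of the problems in Theorem 3.4 has this property for all three errors.*

(ii) *If only $\rho(0+)=0$ is assumed, one of these problems has $\limsup_{\varepsilon\downarrow0}\mathcal R^*(\varepsilon)/\rho(\varepsilon)=\infty$ for all three errors.*

For $0<\alpha<1/2$, define the set of exceptional times
$$\Sigma_\alpha=\Big\{t<T:\ \limsup_{\varepsilon\downarrow0}\varepsilon^{-\alpha}\mathcal R([t,t+\varepsilon])>0\Big\}.$$

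**Corollary 3.6** *Under Assumption 3.1, $\mathcal R([t,t+\varepsilon])=O(\sqrt\varepsilon)$ for a.e. $t$, and $\mathcal H^{2\alpha}(\Sigma_\alpha)=0$. Conversely, every $\mathcal H^{2\alpha}$-null subset of $[2,3)$ is contained in $\Sigma_\alpha$ for one of the problems in Theorem 3.4.*

We finally turn to nondegenerate systems.

**Assumption 3.7** We have $m=d$, $\sigma\sigma^T\ge\lambda I$ with $\lambda>0$, and $u^*_t=k(t,X^*_t)$ for a Borel function $k$. The SDE with coefficients $(b,\sigma)(t,x,\mathbb P_{X_t^*},k(t,x))$ is weakly well posed from every $(s,x)$.

**Theorem 3.8** *Let $\mathcal R=\mathcal A_r$ or $\mathcal B_r$, and consider problems satisfying Assumptions 3.1 and 3.7.*

(i) *If $d=1$, then $\mathcal R(E)\le C_r|E|^{1/2}$ for all Borel sets $E$.*

(ii) *For every $d$, $\mathcal R(E)\le C_r|E|^{\beta/6}$ for all intervals $E$, with $\beta$ as in Lemma 2.1.*

(iii) *For every $\kappa>0$ there is such a problem with $d=2$, smooth coefficients and a unique optimal control, for which $\mathcal R([0,\varepsilon])\ge\varepsilon^\kappa$ for all small $\varepsilon$.*

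The ellipticity ratio in (iii) depends on $\kappa$. We do not know whether a power rate as in (ii) holds for arbitrary Borel sets.

## 4 Variational Equations

Throughout, constants are independent of $u$ and $E$. For $a=(a^1,a^2)$, let $V^a$ solve
$$dV=(Lb[V]+a^1)\,dt+(L\sigma[V]+a^2)\,dW,\qquad V_0=0 .$$
The Burkholder–Davis–Gundy, Minkowski and Gronwall inequalities give
$$\|V^a\|_{\mathcal S^r}\le C_r\Big(\int_0^T\|a_t\|_r^2\,dt\Big)^{1/2}. \tag{4.1}$$
With $\Delta=X^E-X^*$, we also have the standard estimates [2, Proposition 4.2]
$$\|\Delta\|_{\mathcal S^r}+\|Y\|_{\mathcal S^r}\le C_r\sqrt\varepsilon,\qquad\|\Delta-Y\|_{\mathcal S^r}\le C_r\varepsilon. \tag{4.2}$$

The quadratic terms omitted from (3.1) are
$$N\phi=Y\,\tilde{\mathbb E}[\tilde\phi_{x\mu}\tilde Y]+\tfrac12\tilde{\mathbb E}\hat{\mathbb E}\big[\phi_{\mu\mu}(\tilde X^*,\hat X^*)\tilde Y\hat Y\big].$$
They are controlled by the deterministic function
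$$w_t=\sup\big\{|\mathbb E[\psi(X_t^*)Y_t]|:\ |\psi|\le1,\ \operatorname{Lip}(\psi)\le1\big\}.$$
Indeed, the measure derivatives are bounded and Lipschitz in $y$, so
$$|\tilde{\mathbb E}[\tilde\phi_\mu\tilde Y_t]|\le Cw_t,\qquad\|N\phi(t)\|_r\le C_r\sqrt\varepsilon\,w_t,\qquad w_t\le C\sqrt\varepsilon. \tag{4.3}$$

**Proposition 4.1** *Under Assumption 3.1,*
$$\mathcal A_r+\mathcal B_r\le C_r\big(\sqrt\varepsilon+\varepsilon^{-1/2}\|w\|_{L^2(0,T)}\big), \tag{4.4}$$
$$\mathcal C\le C\varepsilon^{-1/2}\Big(w_T+\|w\|_{L^2(0,T)}+\int_E(1+\|q_t\|_2+\|Q_t\|_2)\,dt\Big). \tag{4.5}$$
*If $\sigma$ depends only on the control, then also*
$$\mathcal B_r\ge c\,\varepsilon^{-1}\Big\|\int_0^TNb\,dt\Big\|_2-C\sqrt\varepsilon. \tag{4.6}$$

*Proof* Let $\phi^E$ be the coefficient evaluated along $(X^E,u^E)$. Taylor's formula for $\theta\mapsto\phi(t,X^*_t+\theta\Delta_t,\mathbb P_{X^*_t+\theta\Delta_t},u^E_t)$ gives
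$$\phi^E-\phi=L\phi[\Delta]+\mathbf 1_E(\delta\phi+\delta L\phi[Y])+S\phi+N\phi+R\phi, \tag{4.7}$$
with
$$\|R\phi(t)\|_r\le C_r\big(\varepsilon^{3/2}+\varepsilon\mathbf 1_E(t)\big).$$
To check this bound, use (4.2). Freezing the second derivatives at $\theta=0$ and replacing $\Delta$ by $Y$ in the quadratic terms each cost $O(\varepsilon^{3/2})$. Replacing $u^E$ by $u^*$ in those terms, and $\Delta$ by $Y$ in $\delta L\phi$, each cost $O(\varepsilon\mathbf 1_E)$. For $h$ the terms containing $\mathbf 1_E$ are absent.

By (4.7), the process $\eta=\Delta-Y-Z$ equals $V^a$ with $a=(Nb+Rb,\,N\sigma+R\sigma)$. Now (4.1) and (4.3) give (4.4). If $\sigma$ depends only on the control, then
$$\int_0^TNb\,dt=\eta_T-\int_0^T(Lb[\eta]+Rb)\,dt,$$
and (4.6) follows.

For (4.5), write $\approx$ for equality up to $\varepsilon$ times the right side of (4.5). Extend the notation to $H$ linearly, with $p,q$ held fixed. Itô's formula for $p\Delta$ and an exchange of the two copies give the first line below. The second follows from (4.7), (4.3) and the Cauchy–Schwarz inequality:
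$$\begin{aligned}J(u^E)-J(u^*)&=\mathbb E\big[h^E-h-Lh[\Delta]\big]-\mathbb E\int_0^T\big(H^E-H-LH[\Delta]\big)dt\\&\approx\mathbb E[Sh]-\mathbb E\int_0^TSH\,dt-\mathbb E\int_E\delta H\,dt .\end{aligned}$$
Next write $dY=(b_xY+e^1)dt+(\sigma_xY+e^2)dW$. By (4.3), $|e^1-\mathbf 1_E\delta b|+|e^2-\mathbf 1_E\delta\sigma|\le Cw_t$. Itô's formula for $PY^2$ yields
$$\begin{aligned}\mathbb E[Sh]-\mathbb E\int_0^TSH\,dt&=-\mathbb E\int_0^T\big(PYe^1+(P\sigma_x+Q)Ye^2+\tfrac12P(e^2)^2\big)dt\\&\approx-\tfrac12\mathbb E\int_EP(\delta\sigma)^2dt .\end{aligned}$$
The stochastic integrals have mean zero because $Y$ and $\Delta$ have moments of all orders. This proves (4.5). □

**Remark 4.2** If $N\phi$ is included in the equation for $Z$, as in [14], the proof gives a state remainder $O(\varepsilon^{3/2})$. Thus $\mathcal B_r$ measures the effect of the terms discarded in [2]. The errors $\mathcal A_r$ and $\mathcal C$ do not involve $Z$. Nor can other adjoint processes improve $\mathcal C$: for fixed $u$, Lebesgue's differentiation theorem allows at most one $\Lambda\in L^1$ with $J(u^E)-J(u^*)=\int_E\Lambda+o(|E|)$.

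## 5 Main Estimates

For a single test function $\psi$, duality bounds $|\mathbb E[\psi(X^*_t)Y_t]|$ by the integral over $E$ of an $L^2$ function. The next proposition provides one function that works for all $\psi$, in any dimension.

**Proposition 5.1** *Under Assumption 3.1 there are functions $G_t\ge0$, independent of $u$ and $E$, such that $t\mapsto G_t\in L^2(0,T)$ is measurable and bounded, and $w_t\le C\int_EG_t(s)\,ds$.*

*Proof* We treat one coordinate of $Y$. Fix $t$. By (4.1) and the Riesz theorem, each Borel set $A\subset\mathbb R^d$ determines a square integrable progressive process $\kappa^A$ with
$$\mathbb E[\mathbf 1_A(X^*_t)V_t^a]=\mathbb E\int_0^T\kappa^A_s\cdot a_s\,ds\qquad\text{for all }a .$$
Put $g_A(s)=\mathbb E|\kappa_s^A|$ and $c_A=1+\inf_{x\in A}|x|$. Let $\mathcal D_j$ be the family of the $2^{(2j+1)d}$ dyadic cubes of side $2^{-j}$ in $[-2^j,2^j)^d$. Define
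$$G_t=\sum_{j\ge0}2^{-j}\sum_{A\in\mathcal D_j}c_Ag_A .$$

Let $\ell\ge0$ be deterministic with $\|\ell\|_{L^2}=1$. Set $a^A=\ell\kappa^A/|\kappa^A|$, with $0/0=0$. By (4.1), $\|V_t^{a^A}\|_{4d}\le C$ for every $A$. Since the cubes of $\mathcal D_j$ are disjoint,
$$\begin{aligned}\int_0^T\ell\sum_{A\in\mathcal D_j}c_Ag_A\,ds&=\sum_{A\in\mathcal D_j}c_A\,\mathbb E\big[\mathbf 1_A(X_t^*)V_t^{a^A}\big]\\&\le\mathbb E\Big[(1+|X_t^*|)\max_{A\in\mathcal D_j}|V_t^{a^A}|\Big]\le C(\#\mathcal D_j)^{1/(4d)}\le C2^{j/2}.\end{aligned}$$
Summing over $j$ gives $\|G_t\|_{L^2}\le C$. As a function of $t$, each $\kappa^A$ is weakly measurable with values in a separable Hilbert space. It is therefore measurable, and so is $G_t$.

Now let $\psi$ be as in the definition of $w_t$. Choose points $x_A\in A$, and put $\psi_j=\sum_{A\in\mathcal D_j}\psi(x_A)\mathbf 1_A$ and $\psi_{-1}=0$. Then $\psi_j\to\psi$ boundedly, and
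$$\psi_j-\psi_{j-1}=\sum_{A\in\mathcal D_j}\theta_A\mathbf 1_A,\qquad|\theta_A|\le C2^{-j}c_A .$$
For cubes contained in a cube of $\mathcal D_{j-1}$, the bound follows from the Lipschitz property. For the others, $|\theta_A|\le1$ and $c_A\ge2^{j-1}$.

Finally, $Y=V^a$ with $|a|\le C\mathbf 1_E$, so $|\mathbb E[\mathbf 1_A(X^*_t)Y_t]|\le C\int_Eg_A$. Summing over $A$ and $j$ completes the proof. □

*Proof of Theorem 3.3* Take
$$G(s)=1+\|q_s\|_2+\|Q_s\|_2+G_T(s)+\Big(\int_0^TG_t(s)^2dt\Big)^{1/2}.$$
Then $G\in L^2$. By Proposition 5.1 and Minkowski's inequality, $w_T+\|w\|_{L^2}\le C\int_EG$. Since $\sqrt\varepsilon\le[G]_E$, Proposition 4.1 gives the result. □

*Proof of Theorem 3.8 (i) and (ii)* By well-posedness, $X^*$ is Markov with respect to $\mathbb F$. For bounded $\psi$ and $v\le t$, let $M_v=\mathsf T_{v,t}\psi(X_v^*)$, and write $dM=\gamma\,dW$. For a.e. $v$,
$$\gamma_v=\lim_{\tau\downarrow0}\tau^{-1}\mathbb E[M_{v+\tau}(W_{v+\tau}-W_v)\mid\mathcal F_v]\quad\text{in }L^2. \tag{5.1}$$
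As $\sigma$ is invertible, the increment of $W$ in (5.1) is a functional of the path of $X^*$ after time $v$. Hence $\gamma_v$, like $M_v$, $b_x$ and $\sigma_x$, is a function of $X_v^*$. For $s\le t$, Itô's formula gives
$$\begin{aligned}\mathbb E[\psi(X_t^*)Y_t]={}&\mathbb E[\psi(X_t^*)Y_s]\\&+\mathbb E\int_s^t\big\{M(Lb[Y]+\mathbf 1_E\delta b)+\gamma(L\sigma[Y]+\mathbf 1_E\delta\sigma)\big\}dv .\end{aligned}\tag{5.2}$$
In the integral we may therefore replace $Y_v$ by $\mathbb E[Y_v\mid X_v^*]$.

(i) Let $n_t=\|\mathbb E[Y_t\mid X^*_t]\|_1$. In (5.1), subtract $\mathsf T_{v+\tau,t}\psi(X_v^*)$ from $M_{v+\tau}$ and apply Lemma 2.1. This gives
$$|\gamma_v|\le C\|\psi\|_\infty(t-v)^{-1/2}\qquad\text{and}\qquad|\gamma_v|\le C\operatorname{Lip}(\psi).$$
The first bound and (5.2) with $s=0$ imply
$$n_t\le C\int_0^t(t-v)^{-1/2}\big(n_v+\mathbf 1_E(v)\big)dv .$$
Multiply by $e^{-Kt}$ and integrate, with $K$ so large that $C\sqrt{\pi/K}\le1/2$. We obtain $\int_0^Tn_t\,dt\le C\varepsilon$. The second bound and (5.2) then give $w_t\le C\varepsilon$, and (4.4) applies.

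(ii) Let $E=[s-\varepsilon,s]$, and now put $n_t=\|\mathbb E[Y_t\mid X_t^*]\|_2\ge w_t$. Then $n_t=0$ before $E$, and $\int_En_t^2dt\le C\varepsilon^2$. For $t>s$, take the supremum in (5.2) over $\|\psi(X_t^*)\|_2\le1$. Since $\|M_v\|_2\le1$ and $\int\|\gamma_v\|_2^2dv\le1$,
$$n_t\le\|\mathbb E[Y_s\mid X^*_t]\|_2+C\Big(\int_s^tn_v^2\,dv\Big)^{1/2}. \tag{5.3}$$
Let $\zeta=\int_E\delta\sigma\,dW$. Then $\|Y_s-\zeta\|_2\le C\varepsilon$ and $\|\zeta\|_4\le C\sqrt\varepsilon$. For $|\psi|\le1$, (2.1) gives
$$|\mathbb E[\psi(X^*_t)\zeta]|=\big|\mathbb E\big[\big(\mathsf T_{s,t}\psi(X^*_s)-\mathsf T_{s,t}\psi(X^*_{s-\varepsilon})\big)\zeta\big]\big|\le C\varepsilon^{(1+\beta)/2}(t-s)^{-\beta/2}.$$
This bounds the $L^1$ norm of $\mathbb E[\zeta\mid X_t^*]$. Using $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$, we find
$$\|\mathbb E[Y_s\mid X^*_t]\|_2\le C\varepsilon^{1/2+\beta/6}(t-s)^{-\beta/6}+C\varepsilon .$$
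Gronwall's inequality in (5.3) yields $\|n\|_{L^2}\le C\varepsilon^{1/2+\beta/6}$, and (4.4) applies again. □

## 6 Proof of Theorem 3.4

The optimal state will first draw a random integer $\nu$. It will then record a Wiener integral, whose kernel depends on $\nu$, in a very small displacement. Finally it will amplify the sign of that displacement. Each kernel is continuous, but their average dominates a multiple of $g$.

*Step 1: the kernels.* Let $\nu$ be the integer nearest to $W_1/(2\pi)$, and let $\omega_n=\mathbb P(\nu=n)>0$. By density, $g=\sum_{n\ge0}e_n$ in $L^2(2,3)$, with $e_n\in C[2,3]$ and $\|e_n\|_{L^2}\le C\omega_n$. Put $e_n=0$ for $n<0$, and define
$$g_n=\frac{1+|e_n|/\omega_n}{\|1+|e_n|/\omega_n\|_{L^2}},\qquad c_n=\frac1{1+\max g_n^2}.$$
For some $c>0$ independent of $n$,
$$\|g_n\|_{L^2}=1,\qquad g_n\ge c,\qquad\bar g:=\sum_n\omega_ng_n\ge cg\quad\text{a.e.} \tag{6.1}$$
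Set $I_t=\int_2^tg_\nu\,dW$ and $\xi=\operatorname{sgn}I_3$. Given $\nu$, the variable $I_3$ is standard normal.

*Step 2: the optimal control.* Define
$$X_t^*=\begin{cases}W_t,&0\le t\le1,\\2\pi\nu+(2-t)(W_1-2\pi\nu),&1\le t\le2,\\2\pi\nu+c_\nu\arctan I_t,&2\le t\le3,\\2\pi\nu+(4-t)c_\nu\arctan I_3+(t-3)\xi\pi/2,&3\le t\le4,\\2\pi\nu+\xi\pi/2,&4\le t\le5.\end{cases}$$
Let $u^*$ consist of the drift and diffusion coefficients of this Itô process. On $[4,5]$ we have $\cos X^*=0$ and $\sin X^*=\xi$. The mean-field term therefore vanishes, and $X^*$ solves (3.3) with control $u^*$.

Let $\Gamma\subset\mathbb R^4$ consist of the following points $(t,x,u^1,u^2)$, where $n\in\mathbb Z$ and $e=\pm1$.

| $t\in$ | $x$ | $u^1$ | $u^2$ | parameter |
|---|---|---|---|---|
| $[0,1]$ | arbitrary | $0$ | $1$ | |
| $[1,2]$ | $2\pi n+(2-t)z$ | $-z$ | $0$ | $z\in[-\pi,\pi]$ |
| $[2,3]$ | $2\pi n+c_nz$ | $-c_ng_n(t)^2\sin z\cos^3z$ | $c_ng_n(t)\cos^2z$ | $z\in[-\frac\pi2,\frac\pi2]$ |
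| $[3,4]$ | $2\pi n+(4-t)c_nz+(t-3)\frac{e\pi}2$ | $\frac{e\pi}2-c_nz$ | $0$ | $ez\in[0,\frac\pi2]$ |
| $[4,5]$ | arbitrary | $0$ | $0$ | |

All listed controls lie in $U$. The set $\Gamma$ is a locally finite union of compact sets, hence closed. By Itô's formula, $(t,X_t^*,u_t^*)\in\Gamma$. Choose $f$ by (F3). Then $J\ge0$ and $J(u^*)=0$.

*Step 3: uniqueness.* Suppose $J(u)=0$, and write $X=X^u$. Then $(t,X_t,u_t)\in\Gamma$ a.e. By continuity, on each of the five time intervals $X_t$ belongs at all times to the set of states allowed by the corresponding row. Clearly $X=W$ on $[0,1]$.

On $(1,2)$ the allowed intervals for different $n$ are disjoint, so $n$ is constant along each path. The path satisfies $\dot X=-(X-2\pi n)/(2-t)$. Hence $z$ is constant, and letting $t\downarrow1$ shows that $n=\nu$ a.s. Thus $X=X^*$ on $[1,2]$.

On $[2,3]$ the index is again constant. The process $z_t=(X_t-2\pi\nu)/c_\nu$ solves
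$$dz=-g_\nu^2\sin z\cos^3z\,dt+g_\nu\cos^2z\,dW,\qquad z_2=0 .$$
On each event $\{\nu=n\}$ this equation has Lipschitz coefficients. Therefore $z_t=\arctan I_t$.

On $(3,4)$ the allowed intervals for different $(n,e)$ are disjoint. So $(n,e)$ is constant, and $\dot X=-(X-2\pi n-e\pi/2)/(4-t)$. Since $I_3\ne0$ a.s., we have $(n,e)=(\nu,\xi)$, and $X=X^*$ on $[3,4]$.

Finally, $u=0$ on $[4,5]$. It follows that $u=u^*$, $dt\otimes d\mathbb P$-a.e.

*Step 4: the errors $\mathcal A_r$ and $\mathcal B_r$.* Let $E\subset[2,3]$ and $u=u^*+(0,\varsigma\mathbf 1_{[2,3]})$, where $\varsigma$ is progressive with values $\pm1$. This control is admissible. Put
$$\zeta=\int_E\varsigma\,dW,\qquad y=\mathbb E[\xi\zeta].$$
Then $Y_4=\zeta$, $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=\varepsilon$. On $[4,5]$,
$$b_x=0,\qquad\tilde b_\mu=\chi\tilde\xi,\qquad\tilde b_{x\mu}=-\chi\xi\tilde\xi,\qquad b_{\mu\mu}=0 .$$
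Thus $\dot Y=\chi\,\mathbb E[\xi Y]$. Since $\mathbb E\xi=0$, we get $\mathbb E[\xi Y_t]=y$ and $Y_t=\zeta+y\int_4^t\chi$. Consequently
$$\mathcal A_r=\|\chi\|_{L^2}\frac{|y|}{\sqrt\varepsilon},\qquad\Big\|\int_0^TNb\,dt\Big\|_2=\|\xi y(\zeta+y/2)\|_2\ge|y|\sqrt\varepsilon .$$
For $\varsigma=1$, conditioning on $\nu$ gives $y=\sqrt{2/\pi}\int_E\bar g$. The bounds for $\mathcal A_r$ and $\mathcal B_r$ now follow from (6.1) and (4.6).

*Step 5: the error $\mathcal C$.* All derivatives of $f$ vanish on $\Gamma$. Also $h'(X_T^*)=0$ and $h''(X_T^*)=2(2+\xi)$. Hence
$$p=q=0,\qquad\delta H=-\delta f,\qquad P_t=-2\,\mathbb E[2+\xi\mid\mathcal F_t].$$
Apply (4.7) to $f$ and $h$, and use $Y_T=\zeta+y$. The expression inside the absolute value in the definition of $\mathcal C$ becomes
$$\mathbb E\big[(2+\xi)(Y_T^2-\varepsilon)\big]+O(\varepsilon^{3/2})=\mathbb E[\xi\zeta^2]+4y^2+O(\varepsilon^{3/2}). \tag{6.2}$$

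Let $E^-=E\setminus E^+$ and $\zeta_\pm=\sqrt{2/\varepsilon}\int_{E^\pm}dW$. Choose $\varsigma=\operatorname{sgn}\zeta_-$ on $E^+$ and $\varsigma=1$ elsewhere. Then
$$\zeta^2=\tfrac\varepsilon2\big(\zeta_-^2+\zeta_+^2+2|\zeta_-|\zeta_+\big).$$
The two squares are uncorrelated with $\xi$, by symmetry. Given $\nu=n$, the variables $\zeta_\pm$ are independent standard normals, and their correlations with $I_3$ are $r_\pm=[g_n]_{E^\pm}$. Gaussian integration by parts in $\zeta_+$ gives
$$\mathbb E\big[\xi|\zeta_-|\zeta_+\mid\nu=n\big]=\frac{2r_+}{\sqrt{2\pi}}\,\mathbb E\big[|\zeta_-|\ \big|\ I_3=0,\ \nu=n\big]=\frac2\pi r_+\sqrt{1-r_-^2}.$$
By (6.1), $1-r_-^2\ge\int_{[2,3]\setminus E^-}g_n^2\ge c^2/2$. Summing over $n$, we obtain $\mathbb E[\xi\zeta^2]\ge c'\varepsilon[g]_{E^+}$. Together with (6.2), this proves the theorem. □

**Remark 6.1** With $\chi=0$, Step 5 holds without the term $4y^2$. The integral test for the cost expansion is therefore sharp already in Peng's setting. The lower bounds for $\mathcal A_r$ and $\mathcal B_r$ are specific to mean-field systems.

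*Proof of Corollary 3.5* The necessity in (i) follows from Theorem 3.3 and (F1).

For the converse, we may assume $\varepsilon_0\le1$. Choose a positive nonincreasing $\ell$ with $\ell(0+)=\infty$ and $\int_0\ell(s)^2\rho(s)^2\,ds/s<\infty$. Set $g(2+s)=\ell(s)\rho(s)/\sqrt s$ for $s\le\varepsilon_0$, and $g=0$ elsewhere. For $E=[2,2+\varepsilon]$, monotonicity gives $[g]_{E^+}\ge\ell(\varepsilon)\rho(\varepsilon)/\sqrt2$ and $\sqrt\varepsilon\le C\rho(\varepsilon)$. By Theorem 3.4, $\mathcal R(E)/\rho(\varepsilon)\to\infty$.

For (ii), choose disjoint intervals $E_j\subset[2,3]$ with $\rho(|E_j|)+|E_j|^{1/2}\le4^{-j}$. Take $g=\sum_j2^{-j}|E_j|^{-1/2}\mathbf 1_{E_j}\in L^2$. Then $\mathcal R(E_j)\ge c2^{-j}-C4^{-j}$, which proves the claim. □

*Proof of Corollary 3.6* Theorem 3.3 gives $\mathcal R([t,t+\varepsilon])^2\le C\int_t^{t+\varepsilon}G^2$. The upper bounds follow from Lebesgue's theorem and (F2).

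Let $\Sigma\subset[2,3)$ be $\mathcal H^{2\alpha}$-null. There are nondegenerate intervals $B_j$ with $\sum_j|B_j|^{2\alpha}<\infty$ that cover each point of $\Sigma$ infinitely often. Define $g\in L^2(2,3)$ by
$$g^2=\sum_j|B_j|^{2\alpha-1}\mathbf 1_{3B_j},$$
where $3B_j$ is the concentric interval of triple length. If $t\in\Sigma\cap B_j$ and $j$ is large, then $E=[t,t+|B_j|]\subset3B_j\cap[2,3]$. Theorem 3.4 gives $\mathcal R(E)\ge c|E|^\alpha-C|E|^{1/2}$. Since $\alpha<1/2$, we conclude that $t\in\Sigma_\alpha$. □

## 7 Proof of Theorem 3.8 (iii)

We first construct an equation that turns one Fourier mode into another in finite time.

**Lemma 7.1** *There are $c_0\in(0,1)$ and smooth functions $v,s_1,s_2$ on $[0,4]\times\mathbb R^2$, $2\pi$-periodic in $z_1$ and $z_2$, such that*
$$v_\tau=s_1^2v_{z_1z_1}+s_2^2v_{z_2z_2},\qquad s_i\ge\tfrac12,\qquad|\nabla_zs_i|\le\tfrac1{10}.$$
*Moreover, $v=e^{-\tau}\sin z_1$ and $s_1=s_2=1$ for $\tau\le1$, while $v(4,z)=c_0\sin z_2$.*

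*Proof* Let $\theta$ be a nondecreasing Gevrey function of order $3/2$, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$. Let $\varphi$ be a smooth cutoff supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. For $|z|\le\pi/2$ set
$$A(\tau,z)=\theta(\tau)+\varphi(z)\sum_{j\ge1}\theta^{(j)}(\tau)\frac{z^{2j}}{(2j)!},$$
and extend $A$ with period $\pi$. The series converges with all derivatives, because $|\theta^{(j)}|\le C^{j+1}(j!)^{3/2}$. We have $A=0$ for $\tau\le\frac14$ and $A=1$ for $\tau\ge\frac34$. The function $F=A_\tau-A_{zz}$ vanishes within distance $\frac12$ of $\pi\mathbb Z$.

Let $a>0$ be small. On $[0,2]$, with $A$ and $F$ evaluated at $(\tau-1,z_1)$, take
$$v=e^{-\tau}(\sin z_1+aA\sin z_2),\qquad s_1^2=1+\frac{aF\sin z_2}{-\sin z_1+aA_{zz}\sin z_2},\qquad s_2=1 .$$
On $[2,3]$ take
$$v=e^{-\tau}\big(a^{2\theta(\tau-2)}\sin z_1+a\sin z_2\big),\qquad s_1^2=1+2\log(1/a)\,\theta'(\tau-2),\qquad s_2=1 .$$
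On $[3,4]$, with $A$ and $F$ evaluated at $(\tau-3,z_2)$, take
$$v=ae^{-\tau}\big(\sin z_2+a(1-A)\sin z_1\big),\qquad s_1=1,\qquad s_2^2=1+\frac{aF\sin z_1}{\sin z_2+aA_{zz}\sin z_1}.$$
The fractions are set to zero off the support of $F$. Near that support their denominators stay away from zero, uniformly for small $a$. They are therefore smooth and $O(a)$ in $C^1$, which gives the bounds on $s_i$. The formulas agree near $\tau=2$ and $\tau=3$, and the equation follows by differentiation. Finally, $c_0=ae^{-4}$. □

*Step 1: the feedback.* Fix $K\ge2$ so large that
$$\kappa_0:=\frac{\log(1/c_0)}{2\log K}<\min\{\kappa,\tfrac12\}.$$
Let $t_n=K^{-2n}$ and $\ell_n=(t_n-t_{n+1})/4$. Put $(i,j)=(1,2)$ for even $n$ and $(i,j)=(2,1)$ for odd $n$. On the $n$-th stage $(t_{n+1},t_n]$, use the coordinates
$$\tau=(t_n-t)/\ell_n,\qquad z=(K^nx_i,\ K^{n+1}x_j),$$
and define
$$\Phi(t,x)=c_0^nv(\tau,z),\qquad k_i=\sqrt{2/\ell_n}\,K^{-n}s_1(\tau,z),\qquad k_j=\sqrt{2/\ell_n}\,K^{-n-1}s_2(\tau,z).$$
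Set $k=(1,1)$ on $\{0\}\cup(1,2]$. Since $K^{2n}\ell_n$ is constant, $k_1$ and $k_2$ are bounded above and away from zero. By Lemma 7.1, $\Phi$ is continuous across the times $t_n$, $\Phi(1,x)=\sin x_1$, and $\Phi(t,\cdot)\to0$ uniformly as $t\downarrow0$. On each stage,
$$\Phi_t+\tfrac12\big(k_1^2\Phi_{x_1x_1}+k_2^2\Phi_{x_2x_2}\big)=0 . \tag{7.1}$$

*Step 2: strong solvability.* We claim that
$$dX=\operatorname{diag}(k(t,X))\,dW \tag{7.2}$$
has a pathwise unique strong solution from every $(s,x)$. For $s>0$ the coefficients are Lipschitz in $x$, so only $s=0$ needs an argument.

Consider two solutions on stage $n$, driven by the same $W$. Let $D_1,D_2$ be the mean square differences of their $z$-coordinates. Then $\dot D_1,\dot D_2\le(D_1+D_2)/(50\ell_n)$. The stage has length $4\ell_n$, and $0.08\,e^{0.16}<1/8$. Hence each of $D_1,D_2$ increases during the stage by at most one eighth of the initial value of $D_1+D_2$.

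The coordinates of the following stage, $n-1$, are $(K^{-2}z_2,z_1)$. Let $\Theta_n=4D_1+D_2$, evaluated at the start of stage $n$. With $D_1,D_2$ denoting these initial values,
$$\Theta_{n-1}\le4K^{-4}\Big(D_2+\frac{D_1+D_2}8\Big)+D_1+\frac{D_1+D_2}8\le\tfrac12\Theta_n .$$
If both processes satisfy $\mathbb E|X_t-x|^2\le Ct$, then $\Theta_n\le CK^{2n+2}t_{n+1}=C$. If they also solve (7.2) after time $t_{n+1}$, it follows that
$$\Theta_l\le C2^{l-n},\qquad l\le n. \tag{7.3}$$
Letting $n\to\infty$ proves pathwise uniqueness.

For existence, let $X^{(n)}$ stay at $x$ until $t_n$ and solve (7.2) afterwards. By (7.3), these processes form a Cauchy sequence in $\mathcal S^2$ on each $[t_l,2]$. Since $k$ is bounded, the limit solves (7.2) from time zero. This proves the claim. Let $X^*$ be the solution from $(0,0)$, and put $u^*_t=k(t,X_t^*)$.

*Step 3: the control problem.* Take $T=2$, $x_0=0$, $h=0$ and $\sigma=\operatorname{diag}(u^1,u^2)$. Let $U=[1/\Lambda,\Lambda]^2$, with $\Lambda$ so large that $k\pm(1/\Lambda,0)\in U$. Let $\chi\ge0$ now be a nonzero smooth function with compact support in $(1,2)$, and set
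$$b(t,x,\mu)=\Big(0,\ \chi(t)\sin x_1\Big[\mathbb E\cos X_t^{*1}-\int\cos y_1\,\mu(dy)\Big]\Big).$$
This coefficient is smooth, since $\mathbb E\cos X_t^{*1}$ is a constant multiple of $e^{-t/2}$ on $[1,2]$. It vanishes at $\mu=\mathbb P_{X^*_t}$. Choose $f$ by (F3), with $\Gamma$ the closure of the graph of $k$.

Then $J\ge0=J(u^*)$. Taking the closure adds points only at the times $0$ and $t_n$. Any control of zero cost therefore satisfies $u_t=k(t,X_t^u)$ a.e. It equals $u^*$ on $[0,1]$ by Step 2, and it equals $(1,1)$ afterwards. So the optimal control is unique, and Assumptions 3.1 and 3.7 hold.

*Step 4: the lower bound.* By (7.1), the integrand of $dW^1$ in the martingale representation of $\sin X_1^{*1}$ is $\gamma_t=(k_1\Phi_{x_1})(t,X_t^*)$. For even $n$ and $\tau\in[0,\frac12]$,
$$\gamma_t=\sqrt{2/\ell_n}\;c_0^ne^{-\tau}\cos(K^nX_t^{*1}).$$
Given $\mathcal F_{t_n-\ell_n}$, the variable $K^nX_t^{*1}$ is Gaussian with variance $2(1-\tau)\ge1$. Hence
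$$\mathbb E|\cos(K^nX_t^{*1})|\ge\mathbb E\cos^2(K^nX_t^{*1})\ge(1-e^{-2})/2 .$$
For $\varepsilon<1$, choose the even $n$ with $t_n\le\varepsilon<t_{n-2}$. Then
$$\int_0^\varepsilon\mathbb E|\gamma_t|\,dt\ge c\,c_0^n\sqrt{\ell_n}\ge c'\varepsilon^{1/2+\kappa_0}. \tag{7.4}$$

Take $E=[0,\varepsilon]$ and $u=u^*+(\Lambda^{-1}\operatorname{sgn}\gamma,0)\mathbf 1_{[0,1]}$. For $t\ge\varepsilon$, the first component of $Y_t$ equals $\zeta=\Lambda^{-1}\int_0^\varepsilon\operatorname{sgn}\gamma\,dW^1$. By (7.4),
$$y:=\mathbb E[\zeta\sin X_1^{*1}]\ge c\varepsilon^{1/2+\kappa_0}.$$
For $t\ge1$ we have $\mathbb E[\zeta\sin X_t^{*1}]=e^{-(t-1)/2}y$. Therefore
$$\tilde{\mathbb E}[\tilde b_\mu\tilde Y_t]=\big(0,\ \chi(t)e^{-(t-1)/2}y\sin X_t^{*1}\big),\qquad\int_0^TNb\,dt=(0,\ y\zeta\,\Xi),$$
where $\Xi=\int_1^2\chi(t)e^{-(t-1)/2}\cos X_t^{*1}\,dt$. The first identity gives $\mathcal A_r\ge c\varepsilon^{\kappa_0}$.

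The conditional expectation $\mathbb E[\Xi^2\mid\mathcal F_1]$ is a continuous periodic function of $X_1^{*1}$. It is strictly positive, because Wiener measure has full support, and so it is bounded below. Thus $\|y\zeta\,\Xi\|_2\ge cy\sqrt\varepsilon$, and (4.6) gives $\mathcal B_r\ge c\varepsilon^{\kappa_0}-C\sqrt\varepsilon$. Since $\kappa_0<\min\{\kappa,\frac12\}$, both errors exceed $\varepsilon^\kappa$ for all small $\varepsilon$. □
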